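\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\kB}{\kappa_{\rm B}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\ASTR}{\textsf{ASTR1}}

\title{Sharp Complexity of Adagrad-Like Objective-Function-Free Algorithms\\
and the Price of Componentwise Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust-region class \ASTR\ of Gratton, Jerad and Toint contains
deterministic Adagrad and bounds the average squared gradient norm by
$\kappa/(k+1)$ without evaluating the objective. A new formula for $\kappa$ is
derived for general nondecreasing weight functions. Up to the numerical
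constants it contains, the formula is shown to be sharp jointly in the
dimension $n$, the Lipschitz constant $L$, the initial gap $\Gamma_0$ and all
algorithmic parameters. It identifies members of the class whose bound is
polynomial in $L$ and $\Gamma_0$ and grows like an arbitrarily small power of
$n$, whereas the earlier bounds grow at least linearly. These members are then
proved optimal in a family of componentwise methods that includes Adam, RMSprop
and AMSGrad with arbitrary stepsize schedules: a method of this family achieving
$\kappa=\calO(n^\alpha L^\beta\Gamma_0^\gamma)$ exists if and only if
$\beta>2$, $\alpha\ge1/(\beta-1)$ and $\gamma\ge\beta/(\beta-1)$.
\end{abstract}

\section{Introduction}

Our subject is the worst-case cost of objective-function-free optimization
(OFFO), in which a smooth nonconvex function is minimized from its derivatives
alone. An OFFO method cannot test whether a step has decreased the objective,
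and must instead infer a safe steplength from the gradients it has seen.
Adagrad \cite{DHS,MS} does so separately for each variable, while Adagrad-Norm
uses one weight for all of them. With exact gradients $g_j$, both satisfy
\begin{equation}\label{rate}
\frac1{k+1}\sum_{j=0}^k\|g_j\|^2\le\frac{\kappa}{k+1}\qquad(k\ge0).
\end{equation}
Since the order in $k$ is that of steepest descent, such methods are
distinguished by the way $\kappa$ depends on the dimension $n$, the gradient's
Lipschitz constant $L$ and the initial gap $\Gamma_0$.

For Adagrad-Norm, Ward, Wu and Bottou \cite{WWB} obtained a dimension-free
constant of order $L^2\log^2L$. For Adagrad, the order $n^2L^2\log^2L$ arises
from the analysis of Traor\'e and Pauwels \cite{TP}; see also \cite{LNEN}.
Gratton, Jerad and Toint \cite{GJT} embedded Adagrad in a trust-region class,
\ASTR, which accepts Hessian approximations and uses weights
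$\theta(\varsigma+\sum_{j\le k}g_{i,j}^2)^\mu$ with $\mu\in(0,1)$. Their main
result \cite[Theorem~3.2]{GJT} is \eqref{rate} with $\kappa$ of order
\begin{equation}\label{old}
\begin{array}{ll}
(nL/\theta)^{1/\mu}+\big(\theta^2\Gamma_0/(nL)\big)^{1/(1-2\mu)}&\text{if }\mu<\frac12,\\[1ex]
(nL/\theta)^2\log^2(nL/\theta)+\exp\big(c\,\theta^2\Gamma_0/(nL)\big)&\text{if }\mu=\frac12,\\[1ex]
(\theta\Gamma_0+nL/\theta)^{1/(1-\mu)}&\text{if }\mu>\frac12,
\end{array}
\end{equation}
when the other parameters are fixed. These expressions grow at least linearly
with $n$ however $\theta$ is chosen, and the choice favoured in \cite{GJT} is
$\mu=\frac12$, $\theta=\sqrt n$. A constant of the second type, exponential term
included, is also that of the recent extension to bound constraints
\cite{GJKT}. Other developments concern anisotropic smoothness and the
$\ell_1$ norm \cite{JMM,LPZ}, or matrix preconditioners and noise \cite{GT}, and
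use the square root.

Less is known about lower bounds. The example in \cite{GJT} is univariate and
addresses the order in $k$. The bound of \cite{Liu}, which tracks Adagrad's
learning rate, is univariate too. That of \cite{JMM} concerns the $\ell_1$ norm
and divides the initial gap among the variables. Lower bounds for methods that
do not know the problem's constants are studied in \cite{YLFH,HYLH}, and
high-dimensional examples for stochastic Adagrad under relaxed smoothness in
\cite{CL}. To our knowledge, none of these works determines the dependence of
$\kappa$ on $n$ and $L$ together, even for Adagrad.

This paper determines that dependence, in three steps.
\begin{enumerate}
\item We replace \eqref{old} by a single bound, valid for general nondecreasing
weight functions (Sections~\ref{s-class} and~\ref{s-sharp}). It removes the
exponential term, is continuous in $\mu$, and covers $\mu=1$. For
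$\mu<\frac12$ and $\theta=n^\mu$ it is \emph{sublinear} in the dimension:
\[
\kappa=\calO\Big(n^{\mu/(1-\mu)}\big(\Gamma_0^{1/(1-\mu)}+L^{1/\mu}\big)\Big).
\]
\item We prove a matching lower bound for each weight function and all values
of the algorithmic parameters (Section~\ref{s-sharp}). In particular, the
factor $n^2L^2\log^2L$ is attained by Adagrad.
\item We find all exponents of $n$, $L$ and $\Gamma_0$ that a componentwise
method can achieve, and show that the minimal ones are exactly those displayed
above (Section~\ref{s-limit}).
\end{enumerate}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the
induced matrix norm, $v_{i,k}$ for entry $i$ of a vector $v_k$,
$[a]_+=\max\{a,0\}$ and $\log_+a=[\log a]_+$.

\section{A class of trust-region methods with general weights}\label{s-class}

We wish to minimize $f:\R^n\to\R$, starting without loss of generality from
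$x_0=0$. The assumptions on $f$ are those of \cite{GJT}.
\begin{description}
\item[AS.1:] $f$ is continuously differentiable, with gradient $g$.
\item[AS.2:] $\|g(x)-g(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y$.
\item[AS.3:] $f(x)\ge\flow:=f(0)-\Gamma_0$ for some $\Gamma_0>0$ and all $x$.
\end{description}
The set of such functions is denoted by $\calF(n,L,\Gamma_0)$. The algorithm of
\cite{GJT} can be written as follows.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: \ASTR}
\begin{description}
\item[Step 0: Initialization.] Fix $\kB\ge0$ and $\tau\in(0,1]$, and let $k=0$.
\item[Step 1: Linear step.] Evaluate $g_k=g(x_k)$, choose weights $w_{i,k}>0$ and
let $s^L_{i,k}=-g_{i,k}/w_{i,k}$.
\item[Step 2: Model.] Let $m_k(s)=g_k^Ts+\frac12s^TB_ks$ for some symmetric
$B_k$ with $\|B_k\|\le\kB$.
\item[Step 3: Step.] Find $s_k$ with $|s_{i,k}|\le|s^L_{i,k}|$ for all $i$ and
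\begin{equation}\label{gcp}
m_k(s_k)\le\tau\min_{\rho\in[0,1]}m_k(\rho s_k^L).
\end{equation}
\item[Step 4: Update.] Let $x_{k+1}=x_k+s_k$ and repeat from Step~1 with $k+1$.
\end{description}}}
\end{center}

\noindent We make one assumption on the weights.
\begin{description}
\item[AS.4:] There are $\vartheta\in(0,1]$ and a continuous, nondecreasing and
unbounded $\phi:[0,\infty)\to(0,\infty)$ such that
\[
\sqrt\vartheta\,\phi(t_{i,k})\le w_{i,k}\le\phi(t_{i,k}),\qquad\text{where}\quad
t_{i,k}=\sum_{j=0}^kg_{i,j}^2 .
\]
\end{description}
Two comments are in order.
\begin{enumerate}
\item The setting of \cite[Theorem~3.2]{GJT} is the special case $\kB\ge1$,
$\varsigma\in(0,1]$, $\mu\in(0,1)$ and
\begin{equation}\label{power}
\phi(t)=\theta(\varsigma+t)^\mu .
\end{equation}
\item We call the algorithm \emph{plain} if $\kB=0$ and $\tau=\vartheta=1$. Then
$s_{i,k}=-g_{i,k}/\phi(t_{i,k})$, which for $\mu=\frac12$ is Adagrad. These
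steps are admissible for all values of $\kB$, $\tau$ and $\vartheta$.
\end{enumerate}

We begin with a descent estimate. Unlike \cite[Lemma~2.1]{GJT}, it charges all
curvature to the quadratic term, so that the linear term involves neither $\kB$
nor a lower bound on the weights.

\begin{lemma}\label{l-descent}
Suppose that AS.1 and AS.2 hold, and let $a_k=\sum_ig_{i,k}^2/w_{i,k}$ and
$b_k=\sum_ig_{i,k}^2/w_{i,k}^2$. Then
\[
f(x_{k+1})\le f(x_k)-\tau a_k+\tfrac12(L+2\kB)b_k .
\]
\end{lemma}

\begin{proof}
We have $g_k^Ts_k^L=-a_k$ and $\|s_k\|^2\le\|s_k^L\|^2=b_k$. Taking $\rho=1$ in
\eqref{gcp} gives $m_k(s_k)\le-\tau a_k+\frac12\kB b_k$. It remains to insert
this in $f(x_{k+1})\le f(x_k)+m_k(s_k)+\frac12(L+\kB)\|s_k\|^2$.
\end{proof}

\section{A sharp bound for the Adagrad-like variants of \ASTR}\label{s-sharp}

Our bounds are expressed through two integrals,
\begin{equation}\label{PhiPsi}
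\Phi(t)=\int_0^t\frac{du}{\phi(u)},\qquad
\Psi(\lambda)=\int_0^\infty\psi_\lambda(\phi(u))\,du,\qquad\text{where}\quad
\psi_\lambda(v)=\frac1v\Big[\frac\lambda v-1\Big]_+ .
\end{equation}
The function $\psi_\lambda$ is nonincreasing and vanishes on $[\lambda,\infty)$,
so $\Psi(\lambda)$ is finite. As the proofs will show, $\Psi$ measures how much
one variable can raise $f$ while its weight is too small, and $\Phi(t)$ measures
the descent that accompanies a sum of squared gradients equal to $t$.

The first inequality in the next lemma is classical (see for instance
\cite{LO}). The second is a converse for bounded increments.

\begin{lemma}\label{l-sums}
Let $c_j\ge0$, $S_j=\sum_{\ell=0}^jc_\ell$, and let $h\ge0$ be nonincreasing on
$[0,\infty)$. If $c\ge\max_{j\le k}c_j$, then
\[
\sum_{j=0}^kc_jh(S_j)\le\int_0^{S_k}h(u)\,du\le\int_0^ch(u)\,du+\sum_{j=0}^kc_jh(S_j).
\]
\end{lemma}

\begin{proof}
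Let $S_{-1}=0$. For $u\in[S_{j-1},S_j]$ we have $h(u+c)\le h(S_j)\le h(u)$.
Integrate, sum over $j$, and use $\int_0^{S_k}h\le\int_0^ch+\int_c^{S_k+c}h$.
\end{proof}

We can now state the upper bound. The idea of treating separately the iterations
at which a weight is below a multiple of $L$ is well established for
square-root weights \cite{LYC,WWB,LNEN}. Here it appears as the positive part in
\eqref{PhiPsi}.

\begin{theorem}\label{t-upper}
Suppose that AS.1--AS.4 hold, and define
\[
\lambda=\frac{L+2\kB}{\tau\sqrt\vartheta},\qquad
A=\frac{4\Gamma_0}{\tau}+\frac{3n}{\sqrt\vartheta}\,\Psi(\lambda).
\]
Then the \ASTR\ iterates satisfy $\Phi\big(\sum_{j=0}^k\|g_j\|^2\big)\le A$ for
all $k\ge0$. If $\Phi$ is unbounded, \eqref{rate} therefore holds with
$\kappa=\Phi^{-1}(A)$.
\end{theorem}

\begin{proof}
Let $\Lambda=\sqrt\vartheta\,\lambda$. Lemma~\ref{l-descent}, AS.4 and the
monotonicity of $\psi_\Lambda$ give
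\[
\frac2\tau\big(f(x_{j+1})-f(x_j)\big)+a_j\le\Lambda b_j-a_j
\le\sum_{i=1}^ng_{i,j}^2\,\psi_\Lambda(w_{i,j})
\le\frac1{\sqrt\vartheta}\sum_{i=1}^ng_{i,j}^2\,\psi_\lambda(\phi(t_{i,j})).
\]
Summing over $j$ and applying the first inequality of Lemma~\ref{l-sums} to each
variable, we obtain for all $k\ge-1$ that
\begin{equation}\label{energy}
\frac2\tau\big(f(x_{k+1})-\flow\big)+\sum_{j=0}^ka_j\le
A_0:=\frac{2\Gamma_0}\tau+\frac n{\sqrt\vartheta}\,\Psi(\lambda).
\end{equation}
Since $\flow\le f(x_j-g_j/L)\le f(x_j)-\|g_j\|^2/(2L)$, this implies
$\|g_j\|^2\le\tau LA_0\le\lambda A_0$ for all $j$.

Now let $S_j=\sum_{\ell\le j}\|g_\ell\|^2$. As $w_{i,j}\le\phi(S_j)$, we have
$a_j\ge\|g_j\|^2/\phi(S_j)$. The second inequality of Lemma~\ref{l-sums}, with
$h=1/\phi$ and $c=\lambda A_0$, and \eqref{energy} thus yield
\[
\Phi(S_k)\le\Phi(\lambda A_0)+A_0 .
\]
Finally, $1/v\le1/\lambda+\psi_\lambda(v)$ for all $v>0$. This is clear if
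$v\ge\lambda$, and otherwise follows from
$(\lambda-v)/(\lambda v)\le(\lambda-v)/v^2$. Hence
$\Phi(\lambda A_0)\le A_0+\Psi(\lambda)$, and
$\Phi(S_k)\le2A_0+\Psi(\lambda)\le A$.
\end{proof}

\begin{corollary}\label{c-power}
Suppose that AS.1--AS.4 hold with \eqref{power}, $\theta,\varsigma>0$ and
$\mu\in(0,1]$. Then \eqref{rate} holds with
\begin{equation}\label{kappa}
\kappa=\big(\varsigma^{1-\mu}+(1-\mu)\theta A\big)^{\frac1{1-\mu}}-\varsigma
\quad(\mu<1),\qquad\kappa=\varsigma\,(e^{\theta A}-1)\quad(\mu=1).
\end{equation}
For fixed $\mu,\varsigma,\tau,\vartheta,\kB$ and all $n,L,\Gamma_0,\theta\ge1$,
this gives
\begin{equation}\label{orders}
\kappa=\begin{cases}
\calO\big((\theta\Gamma_0)^{1/(1-\mu)}+n^{1/(1-\mu)}(L/\theta)^{1/\mu}\big)&\text{if }\mu<\frac12,\\[.5ex]
\calO\big(\theta^2\Gamma_0^2+(nL/\theta)^2\log_+^2(\lambda/(\theta\sqrt\varsigma))\big)&\text{if }\mu=\frac12,\\[.5ex]
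\calO\big((\theta\Gamma_0+nL/\theta)^{1/(1-\mu)}\big)&\text{if }\frac12<\mu<1,\\[.5ex]
\exp\big(\calO(\theta\Gamma_0+nL/\theta)\big)&\text{if }\mu=1.
\end{cases}
\end{equation}
In particular, if $\mu<\frac12$ and $\theta=n^\mu$, then
\begin{equation}\label{sublinear}
\kappa=\calO\Big(n^{\mu/(1-\mu)}\big(\Gamma_0^{1/(1-\mu)}+L^{1/\mu}\big)\Big).
\end{equation}
\end{corollary}

\begin{proof}
Formula \eqref{kappa} results from computing and inverting $\Phi$. If
$\lambda\le\theta\varsigma^\mu$, then $\Psi(\lambda)=0$. Otherwise
\begin{equation}\label{Psibound}
\theta\Psi(\lambda)\le\frac\lambda\theta\int_\varsigma^{(\lambda/\theta)^{1/\mu}}\frac{du}{u^{2\mu}}
\le\begin{cases}
(\lambda/\theta)^{(1-\mu)/\mu}/(1-2\mu)&\text{if }\mu<\frac12,\\
2(\lambda/\theta)\log(\lambda/(\theta\sqrt\varsigma))&\text{if }\mu=\frac12,\\
(\lambda/\theta)\,\varsigma^{1-2\mu}/(2\mu-1)&\text{if }\mu>\frac12 .
\end{cases}
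\end{equation}
Substituting in \eqref{kappa} and using $\lambda=\calO(L)$ gives \eqref{orders},
and hence \eqref{sublinear}.
\end{proof}

\noindent We compare these bounds with earlier ones.
\begin{enumerate}
\item For $\mu<\frac12$ and fixed $\theta$, the exponent of $n$ drops from
$1/\mu$ in \eqref{old} to $1/(1-\mu)$, and that of $\Gamma_0$ from $1/(1-2\mu)$
to $1/(1-\mu)$. For $\mu=\frac13$ and $\theta=n^{1/3}$, for instance,
$\kappa=\calO(\sqrt n\,(\Gamma_0^{3/2}+L^3))$. This choice of $\theta$ requires
no information on $f$ beyond $n$.
\item For $\mu=\frac12$, the dependence on $\Gamma_0$ is quadratic throughout
the class. The product $\kB(\kB+L)$ in the constants of \cite{GJT} is also
replaced by $L+2\kB$. The orders $n^2L^2\log^2L$ for plain Adagrad and
$(\theta\Gamma_0+nL/\theta)^{1/(1-\mu)}$ for $\frac12<\mu<1$ were already
known; our contribution there is to show that they are attained.
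\item The constant \eqref{kappa} is continuous in $\mu\in(0,1]$. In \cite{GJT},
continuous bounds are reported only for bounded gradients, and $\mu=1$ is
excluded.
\item Weights other than powers improve on Adagrad's logarithmic factor. For
fixed $\nu>0$, let $\phi(t)=n\chi(t/n)$ with
$\chi(u)^2=(e+u)\log^{1+\nu}(e+u)$. Then
$\Psi(\lambda)\le\lambda\int_0^\infty\phi^{-2}=\lambda/(n\nu)$, so
$A=\calO(\Gamma_0+L)$ for $L,\Gamma_0\ge1$. Since $\Phi(nu)\ge u/\chi(u)$,
\begin{equation}\label{logweights}
\kappa=\calO\big(n(\Gamma_0+L)^2\log^{1+\nu}(\Gamma_0+L)\big).
\end{equation}
\end{enumerate}

Can Theorem~\ref{t-upper} itself be improved? To see that it cannot, we let many
variables raise $f$, and then let a single variable descend from the height they
have reached together. Slow descent after an initial rise was used in one
dimension in \cite{YLFH}. In our case a separable objective will not do, because
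the whole descent would be available from $x_0$ and would count in $\Gamma_0$.

The next lemma removes this obstacle. It is a form of an interpolation result of
Drori and Shamir \cite{DS}, and we include a proof based on the convex-envelope
formula of \cite{ALM}.

\begin{lemma}\label{l-floor}
Let $F:\R^n\to\R$ have an $L$-Lipschitz gradient and $F(0)=0$. Suppose that the
points $x_0=0,x_1,\ldots,x_K$ satisfy
$F(x_k)-\|\nabla F(x_k)\|^2/(2L)\ge-\Gamma$. Then there is
$f\in\calF(n,L,\Gamma)$ with $\nabla f(x_k)=\nabla F(x_k)$ for $k=0,\ldots,K$.
\end{lemma}

\begin{proof}
Let $\omega(x)=\frac L2\|x\|^2$ and
$q_k(x)=F(x_k)+\nabla F(x_k)^T(x-x_k)+\omega(x-x_k)$, so that
$q_k\ge\max\{F,-\Gamma\}$. Let $h=\min_k(q_k+\omega)$ and $f=h^{**}-\omega$,
where $*$ denotes convex conjugation.

The function $h^*=\max_k(q_k+\omega)^*$ is a maximum of quadratics with Hessian
$I/(2L)$, and is therefore strongly convex with modulus $1/(2L)$. By
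\cite[Proposition~12.60]{RW}, its conjugate $h^{**}$ is differentiable, and
$u=\nabla h^{**}(x)-\nabla h^{**}(y)$ satisfies $\|u\|^2\le2Lu^T(x-y)$. Hence
$\|u-L(x-y)\|^2\le L^2\|x-y\|^2$, which is AS.2 for $f$.

Moreover, $h^{**}$ is the largest convex minorant of $h$, and both $F+\omega$ and
$\omega-\Gamma$ are convex minorants. Thus $\max\{F,-\Gamma\}\le f\le q_k$ for all
$k$. Since $F$ and $q_k$ have the same value and gradient at $x_k$, so does $f$.
In particular $f(0)=0$, and AS.3 holds.
\end{proof}

For later use, we carry out the construction for more general algorithms. A
\emph{componentwise method} is given, for each $n$, by functions $\sigma_{i,k}$
such that
\begin{equation}\label{cw}
x_{i,k+1}=x_{i,k}+\sigma_{i,k}(g_{i,0},\ldots,g_{i,k}),\qquad
\sigma_{i,k}\ge0\ \text{ on }(-\infty,0]^{k+1}.
\end{equation}
These functions may depend on $n$, $i$ and $k$ in any way, but not on $f$, $L$ or
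$\Gamma_0$. Plain \ASTR\ is an example. For a componentwise method, define
\[
\kappa_*(n,L,\Gamma)=\sup\Big\{(k+1)\min_{j\le k}\|g_j\|^2\ :\ f\in\calF(n,L,\Gamma),\ k\ge0\Big\}.
\]
Any $\kappa$ for which \eqref{rate} holds on $\calF(n,L,\Gamma)$ is at least
$\kappa_*(n,L,\Gamma)$.

For $\delta>0$, let $s_{i,j}(\delta)=\sigma_{i,j}(-\delta,\ldots,-\delta)\ge0$
and
\[
D_i(k,\delta)=\delta\sum_{j<k}s_{i,j}(\delta),\qquad
Q_i(k,\delta)=\sum_{j<k}s_{i,j}(\delta)^2,\qquad
G_i(k,\delta)=\frac L4Q_i(k,\delta)-D_i(k,\delta).
\]
A \emph{plan} assigns a slope $\delta_i>0$ and an integer duration $K_i\ge0$ to
each variable $i$ in a set $I\subseteq\{1,\ldots,n\}$. Given $L$ and $\Gamma$,
its \emph{reserve} at iteration $k$ is
\begin{equation}\label{reserve}
R(k)=\Gamma+\sum_{i\in I}\Big(G_i(\min\{k,K_i\},\delta_i)-\frac{\delta_i^2}{2L}\Big).
\end{equation}
The following proof prescribes the same slope at successive iterates and hides
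an increase between them, as in the univariate examples of \cite{CBS,JMM} (see
also \cite{CGT}).

\begin{lemma}\label{l-plan}
Suppose that a plan satisfies $R(k)\ge0$ for all $k$. Then there is
$f\in\calF(n,L,\Gamma)$ on which the method produces $\|g_k\|\ge\delta_i$ for all
$i\in I$ and $k\le K_i$. In particular,
$\kappa_*(n,L,\Gamma)\ge(K_i+1)\delta_i^2$ for all $i\in I$.
\end{lemma}

\begin{proof}
Fix $i\in I$, and let $y_k=\sum_{j<k}s_{i,j}(\delta_i)$. Define $p_i$ by
$p_i(0)=0$ and
\begin{equation}\label{profile}
p_i'(y)=\begin{cases}
-\delta_i&\text{if }y\le0,\\
-\delta_i+L\min\{y-y_k,\,y_{k+1}-y\}&\text{if }y_k\le y\le y_{k+1},\ k<K_i,\\
\min\{0,\,-\delta_i+L(y-y_{K_i})\}&\text{if }y\ge y_{K_i}.
\end{cases}
\end{equation}
Then $p_i'$ is $L$-Lipschitz, and $p_i'(y_k)=-\delta_i$ and
$p_i(y_k)=G_i(k,\delta_i)$ for $k\le K_i$. On $[y_{K_i},\infty)$, we have
$p_i'\le0$, and $p_i-(p_i')^2/(2L)$ is constant.

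Apply the method to $F(x)=\sum_{i\in I}p_i(x_i)$. By induction, $x_{i,k}=y_k$ for
$k\le K_i$. The sign condition in \eqref{cw} then keeps $x_{i,k}\ge y_{K_i}$ for
$k\ge K_i$. Therefore $\Gamma+F(x_k)-\|\nabla F(x_k)\|^2/(2L)=R(k)\ge0$ for all
$k$. Lemma~\ref{l-floor} with $K=\max_iK_i$ provides $f$, on which the method has
the same iterates and gradients up to iteration $K$.
\end{proof}

\begin{theorem}\label{t-lower}
Let $\phi$ be as in AS.4, and let $L,\Gamma_0>0$.
\begin{itemize}
\item[(i)] Let $t>0$ satisfy $\Phi(t)<\Gamma_0+n\Psi(L/4)$. For every small
enough $\epsilon>0$, there is $f\in\calF(n,L,\Gamma_0)$ on which plain \ASTR\
produces $\|g_k\|\ge\epsilon$ for all $k\le t\epsilon^{-2}$. If $\Phi$ is
unbounded, the plain algorithm thus satisfies
\begin{equation}\label{sandwich}
\Gamma_0+n\Psi(L/4)\ \le\ \Phi\big(\kappa_*(n,L,\Gamma_0)\big)\ \le\ 4\Gamma_0+3n\Psi(L).
\end{equation}
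\item[(ii)] Let $n\ge3$, let $\Phi$ be unbounded, and let $\kB$, $\tau$,
$\vartheta$ be arbitrary. If \eqref{rate} holds for all
$f\in\calF(n,L,\Gamma_0)$ and all admissible choices of $w_k$, $B_k$ and $s_k$,
then, with $\lambda$ as in Theorem~\ref{t-upper},
\[
\Phi(\kappa)\ge\max\Big\{\frac{\Gamma_0}\tau,\ \frac n{4\sqrt\vartheta}\,\Psi\Big(\frac\lambda{48}\Big)\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\Gamma=\Gamma_0$ and give every variable the slope $\epsilon$. Then
$G_i(k,\epsilon)$ equals
\[
G(k)=\epsilon^2\sum_{j=1}^k\Big(\frac L{4\phi(j\epsilon^2)^2}-\frac1{\phi(j\epsilon^2)}\Big).
\]
Let $K'$ be the number of $j\ge1$ with $\phi(j\epsilon^2)<L/4$. Then $G(k)\ge0$
for $k\le K'$, and $G(K')$ is a Riemann sum converging to $\Psi(L/4)$ as
$\epsilon\to0$. Choose $K_i=K'$ for $i<n$ and
$K_n=\max\{K',\lfloor t\epsilon^{-2}\rfloor\}$. By Lemma~\ref{l-sums},
$G(k)\ge G(K')-\Phi(t)$ for $K'\le k\le K_n$. Hence, for all $k$,
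\[
R(k)\ge\min\big\{\Gamma_0,\ \Gamma_0+nG(K')-\Phi(t)\big\}-\frac{n\epsilon^2}{2L},
\]
which is positive for small $\epsilon$. Lemma~\ref{l-plan} gives the first
claim, and \eqref{sandwich} follows with Theorem~\ref{t-upper}.

(ii) The componentwise rule $s_{i,k}=-\tau g_{i,k}/\phi(t_{i,k})$ is admissible
with $B_k=0$. For this rule, the plan with one variable, slope $\epsilon$ and
duration $\lfloor t\epsilon^{-2}\rfloor$ has
$R(k)\ge\Gamma_0-\tau\Phi(t)-\epsilon^2/(2L)$. Lemma~\ref{l-plan} then shows that
$\kappa\ge t$ whenever $\Phi(t)<\Gamma_0/\tau$, which is the first bound.

For the second, let
\[
M=\max\{L,\kB\},\quad \bar w=\frac M{16\tau},\quad
\lambda'=\frac{\bar w}{\sqrt\vartheta}\ge\frac\lambda{48},\quad
r=\Big\lfloor\frac{n-1}2\Big\rfloor\ge\frac n4 .
\]
If $\lambda'\le\phi(0)$, then $\Psi(\lambda/48)=0$ and there is nothing to prove.
Otherwise choose $t_*>0$ with $\phi(t_*)=\lambda'$, and define
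\[
Z(t)=\Phi^{-1}\Big(r\bar w\int_0^t\frac{du}{\vartheta\phi(u)^2}\Big).
\]
Since $\Phi(Z(t_*))\ge r\Psi(\lambda')/\sqrt\vartheta$, it suffices to construct
a run whose squared gradient norms sum to at least $Z(t_*)$.

\emph{The run.} Take a large integer $K$ and let $\delta=\sqrt{t_*/K}$. For
$0\le k<K$, let
\[
\hat w_k=\sqrt\vartheta\,\phi((k+1)\delta^2)\le\bar w,\qquad d_k=\delta/\hat w_k,
\]
\[
c_k=\sqrt{Z((k+1)\delta^2)-Z(k\delta^2)},\qquad e_k=c_k/\phi\big(Z((k+1)\delta^2)\big).
\]
Let $\eta\in(0,1]$ be a constant independent of $K$, to be chosen below. Group
the first $2r$ variables in pairs. At iteration $k$, each pair has gradient
$(-\delta,\delta)$, weights $\hat w_k$ and step $(d_k,(1-2\eta)d_k)$. Variable
$n$ has gradient $-c_k$, weight $\phi(Z((k+1)\delta^2))$ and step $\eta e_k$. Any
remaining variable has zero gradient and step.

AS.4 and the trust-region constraints hold, and $g_k^Ts_k=-\eta a_k$ with
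$a_k=2r\hat w_kd_k^2+c_ke_k$. For large $K$, the uniform continuity of $\phi$ on
$[0,t_*]$ gives
\[
c_ke_k\le\Phi\big(Z((k+1)\delta^2)\big)-\Phi\big(Z(k\delta^2)\big)
\le\frac{r\bar w\delta^2}{\vartheta\phi(k\delta^2)^2}\le2r\bar wd_k^2,
\]
and therefore
\begin{equation}\label{akbound}
\tau a_k\le4\tau r\bar wd_k^2=\tfrac14rMd_k^2 .
\end{equation}

\emph{The function.} Let $p$ be the function \eqref{profile} with slope $\delta$
and steps $d_0,\ldots,d_{K-1}$. Let $q(0)=0$, and let $q'$ interpolate the values
$-c_k$ linearly between the points $\eta\sum_{j<k}e_j$ ($0\le k<K$), being
constant beyond them. Define $F$ as the sum of $q$ applied to variable $n$ and
of $p(u)+\delta v$ over all pairs $(u,v)$. Then $F$ has the prescribed gradients
along the run.

On $[0,t_*]$, $Z'$ is continuous and positive, and $c_k=\delta\sqrt{Z'(\xi_k)}$
for some $\xi_k\in[k\delta^2,(k+1)\delta^2]$. As $K\to\infty$, the ratios
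$c_k/\delta$ and $e_k/\delta$ therefore stay bounded and bounded away from zero,
and $c_{k+1}-c_k=o(\delta)$, uniformly in $k$. It follows that the Lipschitz
constant $\ell_K$ of $q'$ tends to zero, that $\sum_ke_k^2=\calO(1)$, and that
$\max_k\|g_k\|\to0$. Thus $\nabla F$ is $L$-Lipschitz for large $K$. The increment
of $q$ at step $j$ differs from its linearization by at most $\ell_Ke_j^2/2$, so
that, uniformly in $k<K$,
\begin{equation}\label{Fbound}
F(x_k)-\frac{\|g_k\|^2}{2L}\ge\sum_{j<k}\Big(\tfrac14rLd_j^2-\eta a_j\Big)-o(1).
\end{equation}

\emph{The models.} If $M=L$, take $\eta=\tau$ and $B_k=0$. Then \eqref{gcp} holds
with equality, and the sum in \eqref{Fbound} is nonnegative by \eqref{akbound}.

If $M=\kB>L$, let $B_k$ have the block
$-\frac{\kB}2\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ for each
pair and zeros elsewhere. Then $\|B_k\|=\kB$ and $B_ks_k^L=0$, so the right-hand
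side of \eqref{gcp} is $-\tau a_k$. For $\eta\le\frac12$, \eqref{akbound} gives
\[
m_k(s_k)\le-r\kB(1-\eta)^2d_k^2\le-\tau a_k,
\]
as required. Since $\sum_kd_k^2\le t_*/(\vartheta\phi(0)^2)$, \eqref{akbound}
allows us to fix $\eta\le\frac12$, independently of $K$, such that
$\eta\sum_ka_k\le\Gamma_0/2$.

In both cases, the right-hand side of \eqref{Fbound} exceeds $-\Gamma_0$ for
large $K$. By Lemma~\ref{l-floor}, the run also occurs for some
$f\in\calF(n,L,\Gamma_0)$, and $\kappa\ge\sum_{k<K}c_k^2=Z(t_*)$.
\end{proof}

For the weights \eqref{power}, note that $\psi_{L/4}(v)\ge L/(8v^2)$ when
$v\le L/8$. If $L\ge16\theta\varsigma^\mu$, comparison with the integral in
\eqref{Psibound} then shows that $\Psi(L)/\Psi(L/4)$ is bounded in terms of $\mu$
alone. In this range and for $\mu<1$, the constant \eqref{kappa} is therefore
optimal for the plain algorithm up to a factor depending only on $\mu$. In
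particular, Adagrad with $\theta=1$ and fixed $\varsigma$ needs
\[
\Theta\big((\Gamma_0^2+n^2L^2\log^2L)\,\epsilon^{-2}\big)
\]
iterations in the worst case, for $\Gamma_0\ge1$, large $L$ and small $\epsilon$.

Part (i) also shows that $\kappa_*=\infty$ if $\Phi$ is bounded and $\Gamma_0$ is
large. Under AS.4, a bound \eqref{rate} thus exists for all $L$ and $\Gamma_0$
exactly when $\int_0^\infty du/\phi(u)=\infty$. For \eqref{power}, this means
$\mu\le1$.

\section{A limit common to all componentwise methods}\label{s-limit}

The bound \eqref{sublinear} trades a smaller power of $n$ for a larger power of
$L$. We now show that no method of the form \eqref{cw} achieves a better
trade-off. This covers plain \ASTR, the first-order componentwise ``diminishing
stepsize'' variants of \cite{GJT}, the heavy-ball method, RMSprop, Adam and
AMSGrad (without weight decay), with any nonnegative stepsize schedule depending
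on $n$ and $k$. As in the parameter-agnostic framework of \cite{HYLH}, the method
is fixed before $L$ and $\Gamma_0$ are chosen.

We use three elementary estimates, in which the arguments $i$ and $\delta$ are
omitted:
\begin{equation}\label{three}
G(k)\ge-D(k),\qquad G(k+1)\ge G(k)-\frac{\delta^2}L,\qquad
G(k)\ge D(k)\Big(\frac{LD(k)}{4k\delta^2}-1\Big)\quad(k\ge1).
\end{equation}
The first two hold for all $k\ge0$, the second because
$Ls^2/4-\delta s\ge-\delta^2/L$. The third follows from the Cauchy--Schwarz
inequality $D(k)^2\le k\delta^2Q(k)$.

The main lemma rests on the following mechanism. A method with a good complexity
bound must descend quickly from any height to which it can be led. Its steps are
then long enough for each variable to gain that same height when $L$ is larger.
The gains of different variables add up, and the argument can be repeated from
the new height.

\begin{lemma}\label{l-amplify}
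Consider a componentwise method in dimension $n$, and a finite function
$\hat\kappa$ such that $\kappa_*(n,L,2)\le\hat\kappa(L)$ for all $L\ge1$. Let
$m\ge2$ and $J\ge1$ be integers with $J(m-1)<n$. Then the recurrence
\[
L_0=1,\qquad L_{j+1}=\frac{8\hat\kappa(L_j)}{m^j}\qquad(j=0,\ldots,J)
\]
is well defined, and $L_{j+1}\ge8L_j$ for $j=0,\ldots,J$.
\end{lemma}

\begin{proof}
Take $\Gamma=2$. The reserve of a plan is constant for $k\ge\bar K:=\max_iK_i$
(with $\bar K=0$ for the empty plan). We say that the plan \emph{reaches $H$ for
$L$} if $R(k)>0$ for all $k$ and $R(\bar K)>H$. By \eqref{reserve}, this property
is preserved when $L$ increases.

\emph{Adding one variable.} Suppose that a plan reaches $H>0$ for some $L\ge1$
and does not use variable $i$. Let
\[
N_i(H,\delta)=\inf\{k:D_i(k,\delta)\ge H\}\in\{1,2,\ldots,\infty\}.
\]
We claim that, for all small enough $\delta$, the reserve stays positive when
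variable $i$ is added with slope $\delta$ and any finite duration
\begin{equation}\label{duration}
K\le\max\{N_i(H,\delta),\ LH/\delta^2\}.
\end{equation}
Indeed, for all $k\le K$,
\[
G_i(k,\delta)\ge-k\delta^2/L\qquad\text{and}\qquad G_i(k,\delta)\ge-H-\delta^2/L .
\]
The first bound follows from \eqref{three}, and implies the second if
$k\le LH/\delta^2$. If instead $1\le k\le N_i(H,\delta)$, then
$G_i(k,\delta)\ge-D_i(k-1,\delta)-\delta^2/L>-H-\delta^2/L$. The new reserve is
therefore at least $R(k)-(\bar K+\frac12)\delta^2/L$ for $k\le\bar K$, and at
least $R(\bar K)-H-\frac32\delta^2/L$ for $k>\bar K$. These finitely many numbers
do not depend on $K$ and are positive for small $\delta$, which proves the claim.

Applying Lemma~\ref{l-plan} with the durations allowed by \eqref{duration}, we
conclude that
\begin{equation}\label{forced}
LH\le\hat\kappa(L)\qquad\text{and}\qquad
N_i(H,\delta)\,\delta^2\le\hat\kappa(L)\quad\text{for all small enough }\delta .
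\end{equation}

\emph{Induction.} We show that, for $j=0,\ldots,J$, we have $L_j\ge1$ and some
plan using $j(m-1)$ variables reaches $m^j$ for $L_j$. The empty plan does so for
$j=0$. Suppose that the statement holds for $j$, and let $H=m^j$. Some variable
is unused because $j(m-1)<n$. The first part of \eqref{forced} therefore gives
$L_{j+1}\ge8L_j$.

The second part gives $N_i(H,\delta)\delta^2\le L_{j+1}H/8$ for each unused $i$
and all small $\delta$. Now set $L=L_{j+1}$. Since $D_i$ and $N_i$ do not depend
on $L$, the last estimate in \eqref{three} yields
\[
G_i\big(N_i(H,\delta),\delta\big)\ge D\,(2D/H-1)\ge H,\qquad\text{where }
D=D_i\big(N_i(H,\delta),\delta\big)\ge H .
\]
If $j<J$, add $m-1$ unused variables one after another. Each receives the
duration $N_i(H,\delta)$ and a slope $\delta$ that is small enough for the plan
built so far. The claim keeps the reserve positive, and each addition raises its
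final value by at least $H-\delta^2/(2L)$. As that value initially exceeds $H$
strictly, we can ensure that it exceeds $(\ell+1)H$ after $\ell$ additions. The
resulting plan reaches $m^{j+1}$ for $L_{j+1}$.
\end{proof}

Two further restrictions are already present in one dimension.

\begin{lemma}\label{l-oned}
Consider a componentwise method with $\kappa_*(1,L,2)<\infty$ for all $L\ge1$.
\begin{itemize}
\item[(i)] We have $\sum_{j\ge0}4^j/\kappa_*(1,2^j,2)<\infty$.
\item[(ii)] If $\kappa_*(1,1,\Gamma)\le C\Gamma^\gamma$ for some $\gamma>1$ and
all $\Gamma\ge1$, then there is $c>0$ such that
$\kappa_*(1,L,2)\ge(cL)^{\gamma/(\gamma-1)}$ for all large $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $n=1$ and $\delta=1$. For $L\ge1$, Lemma~\ref{l-plan} shows that
\begin{equation}\label{survive}
G(k)\ge-1\ \text{ for all }k\le K\quad\Longrightarrow\quad\kappa_*(1,L,2)\ge K+1 .
\end{equation}

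(i) Let $k_j$ be the first $k$ with $G(k)<-1$ when $L=2^j$. Then $k_j$ is
nondecreasing in $j$, and $k_j\le\kappa_*(1,2^j,2)$ by \eqref{survive}. Write
$\hat D_j=D(k_j)$ and $\hat Q_j=Q(k_j)$. By \eqref{three}, $-2\le G(k_j)<-1$,
that is,
\[
1+2^{j-2}\hat Q_j<\hat D_j\le2+2^{j-2}\hat Q_j .
\]
In particular $\hat D_0>0$, so $\hat Q_j\ge\hat Q_0>0$. For large $j$, it follows
that
\[
\hat D_j-\hat D_{j-1}\ge2^{j-3}\hat Q_j-1\ge2^{j-4}\hat Q_j .
\]
The Cauchy--Schwarz inequality gives
$(\hat D_j-\hat D_{j-1})^2\le k_j(\hat Q_j-\hat Q_{j-1})$. Hence
\[
\frac{4^j}{k_j}\le256\,\frac{\hat Q_j-\hat Q_{j-1}}{\hat Q_j^2}
\le256\Big(\frac1{\hat Q_{j-1}}-\frac1{\hat Q_j}\Big),
\]
and the right-hand side is summable.

(ii) For $L=1$ and $\Gamma=D(k)+1$, the plan of duration $k$ has nonnegative
reserve by \eqref{three}. Thus $k+1\le C(D(k)+1)^\gamma$, and there are $c>0$ and
$k_0\ge1$ such that $D(k)\ge4ck^{1/\gamma}$ for $k\ge k_0$. Now let $L\ge k_0$.
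By \eqref{three}, $G(k)\ge-k/L\ge-1$ for $k\le k_0$, and $G(k)\ge0$ for
$k_0\le k\le(cL)^{\gamma/(\gamma-1)}$. The conclusion follows from
\eqref{survive}.
\end{proof}

We are now ready to describe the achievable exponents.

\begin{theorem}\label{t-frontier}
Let $\alpha,\beta,\gamma\ge0$. There exist a componentwise method and a constant
$C$ such that
\begin{equation}\label{monomial}
\kappa_*(n,L,\Gamma_0)\le C\,n^\alpha L^\beta\Gamma_0^\gamma\qquad\text{for all }n,L,\Gamma_0\ge1
\end{equation}
if and only if
\[
\beta>2,\qquad\alpha\ge\frac1{\beta-1}\qquad\text{and}\qquad\gamma\ge\frac\beta{\beta-1}.
\]
In that case, \ASTR\ with \eqref{power}, $\mu=1/\beta$ and $\theta=n^{1/\beta}$
satisfies \eqref{rate} with $\kappa=\calO(n^\alpha L^\beta\Gamma_0^\gamma)$.
Moreover, no componentwise method has $\sup_n\kappa_*(n,L,2)<\infty$ for every
$L\ge1$.
\end{theorem}

\begin{proof}
For $\mu=1/\beta<\frac12$, we have $\mu/(1-\mu)=1/(\beta-1)$ and
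$1/(1-\mu)=\beta/(\beta-1)$. The statement on \ASTR\ is then a consequence of
\eqref{sublinear}. Sufficiency follows because the plain algorithm is
componentwise.

Conversely, assume \eqref{monomial}. Lemma~\ref{l-oned}(i) forces $\beta>2$. If
$\gamma<\beta/(\beta-1)$, we may increase $\gamma$ so that
$1<\gamma<\beta/(\beta-1)$. Then $\gamma/(\gamma-1)>\beta$, and
Lemma~\ref{l-oned}(ii) contradicts \eqref{monomial}.

To bound $\alpha$, fix $J$ and apply Lemma~\ref{l-amplify} with $n=Jm$ and
$\hat\kappa(L)=2^\gamma Cn^\alpha L^\beta$. The ratios $r_j=L_{j+1}/L_j$ satisfy
\[
r_0=2^{\gamma+3}C(Jm)^\alpha,\qquad r_{j+1}=r_j^\beta/m\quad(j<J),\qquad r_J\ge8 .
\]
Taking logarithms and letting $m\to\infty$, we obtain
\[
0\le\lim_{m\to\infty}\frac{\log r_J}{\log m}=\beta^J\alpha-\frac{\beta^J-1}{\beta-1}.
\]
Thus $\alpha\ge(1-\beta^{-J})/(\beta-1)$ for every $J$, and
$\alpha\ge1/(\beta-1)$.

Finally, suppose that $\hat\kappa(L)=\sup_n\kappa_*(n,L,2)$ is finite for all
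$L\ge1$. Lemma~\ref{l-amplify} with $J=1$ and $m=n$ gives
$\hat\kappa(L_1)\ge nL_1$, where $L_1=8\hat\kappa(1)\ge8$ does not depend on $n$.
This is impossible for large $n$.
\end{proof}

\noindent This theorem calls for three remarks.
\begin{enumerate}
\item Each $\mu\in(0,\frac12)$ with $\theta=n^\mu$ yields a triple of exponents
none of which can be lowered without raising another. There are no other such
triples. Componentwise momentum, moving averages and stepsize schedules cannot
improve on them.
\item At the excluded endpoint $\beta=2$, the critical power of the logarithm
is one. Lemma~\ref{l-oned}(i) rules out a bound $\calO(L^2\log L)$, while
\eqref{logweights} achieves $\calO(L^2\log^{1+\nu}L)$ for every $\nu>0$. By
Theorem~\ref{t-lower}, Adagrad has the strictly larger order $L^2\log^2L$.
\item The lower bounds rely on determinism and on both parts of \eqref{cw}. They
do not apply to methods that restart from earlier iterates or share information
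between variables. Adagrad-Norm shares a single scalar and has a dimension-free
bound \cite{WWB}, which Theorem~\ref{t-frontier} shows to be out of reach of
every method of the form \eqref{cw}.
\end{enumerate}

\section{Conclusions}

We have shown that the worst-case constant of the Adagrad-like \ASTR\ methods is
governed by two integrals of the weight function, and that the resulting formula
is sharp in all parameters up to its numerical constants. It improves the main
theorem of \cite{GJT} under the same assumptions, and extends it to all
continuous, nondecreasing and unbounded weight functions for which such a theorem
can hold. Exponents $\mu<\frac12$ with $\theta=n^\mu$ give bounds that are
sublinear in the dimension, and realize all the optimal trade-offs between $n$,
$L$ and $\Gamma_0$ available to componentwise methods.

These are worst-case results for exact gradients, and we have not tested whether
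the scaling $\theta=n^\mu$ helps in practice. Our examples also exploit the
predictability of the iterates. Whether randomized steps, or convexity of the
objective, allow a better trade-off remains open.

\end{document}
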